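# The Exact High-Probability Regret of Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structured bandits for a decision-maker who wants a regret guarantee that holds with probability $1-\delta$ on every instance. We determine the best such guarantee, including its leading constant, for posted pricing, Lipschitz bandits in dimension at most three, Sobolev bandits of Matérn smoothness below two, and finite-armed linear bandits. For example, a seller who knows nothing about the valuations of $T$ buyers has minimax regret
$$(0.6146\ldots+o(1))\,T^{2/3}\log^{1/3}(1/\delta)$$
whenever $\delta\to0$, however slowly, and $\log(1/\delta)=o(T)$. In all four problems, the optimal regret per round equals the largest improvement that no experiment of length $T$ can rule out. It does not increase when an oblivious adversary varies the rewards within the structure. In the three nonparametric problems it also equals the optimal error of pure exploration. All upper bounds come from one policy, which is defined for every convex structure, allows infinite reward sets, and has a finite-time guarantee.

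## 1. Introduction

A seller knows that demand falls as the price rises. A physician knows that similar doses have similar effects. Van Parys and Golrezaei (2020) model such knowledge as a convex set $\mathcal P$ containing the reward distributions of the arms. Their policy DUSA uses convex duality to come arbitrarily close to the regret constant of Graves and Lai (1997). This tells us exactly what a structure is worth for the expected regret on one fixed instance with finitely many arms and rewards.

That answer leaves out two things. First, prices and doses form a continuum, on which worst-case regret grows polynomially. Second, a policy is often run only once, and policies optimized for expected regret can have heavy regret tails (Fan and Glynn 2021). Van Parys and Golrezaei compare the reliability of policies numerically, but do not give a theory of it. Existing high-probability bounds lose constant or logarithmic factors. These factors matter, because in pricing the optimal order is already attained by discretizing the prices and then ignoring the structure. We therefore ask: *what is exactly the best regret that can be guaranteed with high probability, and which policy attains it?*

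**Exact regret.** We answer this question for four classical structures (Theorem 1). The answer is a finite-horizon version of the notion of a deceitful distribution. It is the largest gain that a distribution in $\mathcal P$ can offer while remaining hard to distinguish from a reference distribution. To our knowledge, these are the first exact minimax constants for nonparametric bandits.

**Three problems with one value.** In the nonparametric examples, the same constant governs stochastic regret, adversarial regret and pure exploration. A seller who is charged for every experiment, and who faces an arbitrary sequence of buyers, loses no more per round than a seller who experiments on $T$ i.i.d. buyers for free and is judged only on the final price. In particular, finding an $\varepsilon$-optimal price takes $(0.2321\ldots+o(1))\,\varepsilon^{-3}\log(1/\delta)$ queries.

**One policy for every convex structure.** Theorem 2 turns a static inequality between regret and information into a high-probability guarantee with leading factor one. Its remainder does not depend on the structure or the reward set. It also contains no logarithm of the number of arms, which is what allows $\delta$ to vanish arbitrarily slowly.

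## 2. Related Work

Instance-optimal expected regret for general structures is studied by Graves and Lai (1997), Combes et al. (2017), Van Parys and Golrezaei (2020), Degenne et al. (2020), and Wagenmaker and Foster (2023). Minimax orders are known, at least up to logarithms, for pricing (Kleinberg and Leighton 2003, Paes Leme et al. 2023), Lipschitz bandits (Kleinberg et al. 2008), linear bandits (Bubeck et al. 2012) and kernel bandits (Valko et al. 2013, Scarlett et al. 2017). Gerchinovitz and Lattimore (2016), Simchi-Levi et al. (2023) and Bongole et al. (2026) study regret quantiles and tails up to constants. Our hard instances are the usual ones from this literature, with their parameters optimized.

Exact constants are known in nonparametric estimation (Korostelev 1993, Donoho 1994), where nothing is earned while sampling. For identifying a good arm among $K$ unstructured arms, Hassidim et al. (2020) attain $(1+o(1))K\log(1/\delta)/(2\varepsilon^2)$ samples and prove this optimal among elimination algorithms.

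The closest work is Foster et al. (2022). They give high-probability bounds for convex model classes, building on exploration by optimization (Lattimore and György 2021) and the information ratio (Russo and Van Roy 2018). From this line of work we take the idea of choosing the sampling distribution and the reward estimates together, and of proving that a good choice exists by a minimax argument. Our result differs in two ways. First, their bound uses the Hellinger distance and loses constant factors, while ours uses the same divergence as the lower bound. Second, they pay $\log(K/\delta)$ where we pay $\log(1/\delta)$.

We also use the potential of Audibert and Bubeck (2010), a projection argument in the style of Blackwell (1956), and the trace identity of Kiefer and Wolfowitz (1960). The representation of $(1-r)_+^2$ by overlaps of balls is classical (Askey 1973, Gneiting 1999).

## 3. Structured Bandit Problems

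**Setup.** Let $X$ be the set of arms and $\mathfrak R\subseteq[0,1]$ a compact set of rewards. A reward distribution $Q$ assigns to each arm $x$ a distribution $Q(x)$ on $\mathfrak R$, with mean $\mu(x,Q)$. Write $\mu^\star(Q)=\sup_x\mu(x,Q)$, and let $\mathcal P_\Omega$ be the set of all reward distributions.

A *structure* is a convex set $\mathcal P\subseteq\mathcal P_\Omega$ whose restriction to each finite set of arms is weakly compact. In round $t\le T$ the policy pulls $x_t$ and receives $R_t\sim Q(x_t)$. Policies may randomize and know $\mathcal P$, $T$ and $\delta$. Throughout,
$$L=\log(1/\delta),\qquad \ell=L/T.$$
We write $I$ for the Kullback–Leibler divergence. Pinsker's inequality gives $I(P(x),Q(x))\ge2(\mu(x,P)-\mu(x,Q))^2$.

**Regret.** Each of the following values is the infimum of the bounds that some policy guarantees with probability at least $1-\delta$.

- $V(T,\delta)$ bounds the regret $T\mu^\star(Q)-\sum_tR_t$, for every $Q\in\mathcal P$.
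- $V_{\rm adv}(T,\delta)$ bounds $\sup_x\sum_t\mu(x,Q_t)-\sum_tR_t$, for every fixed sequence $Q_1,\dots,Q_T\in\mathcal P$. Here $R_t\sim Q_t(x_t)$.
- $V_{\rm id}(T,\delta)$ bounds $\mu^\star(Q)-\mu(\hat x,Q)$, for every $Q\in\mathcal P$. Here $\hat x$ is an arm recommended after round $T$.

Clearly $V\le V_{\rm adv}$.

### 3.1. Examples of Structured Bandits

In the last three examples, $\mathfrak R$ is any compact subset of $[0,1]$ containing $0$ and $1$.

1. *Posted pricing.* The arms are the prices $x\in(0,1]$. The reward is $x$ if the buyer's valuation is at least $x$, and $0$ otherwise. The valuation has an arbitrary distribution on $[0,1]$. Point masses are allowed, so $V_{\rm adv}$ covers every fixed sequence of valuations.
2. *Lipschitz bandits.* Here $X=[0,1]^n$ with $n\le3$, and $|\mu(x,Q)-\mu(y,Q)|\le B|x-y|$ in the Euclidean norm.
3. *Sobolev bandits.* Here $X=\mathbb R^n/\mathbb Z^n$ with $n\ge1$. The mean reward is continuous, and its Fourier coefficients satisfy $\sum_k|2\pi k|^{2\nu+n}|\hat\mu_k|^2\le B^2$, where $0<\nu<2$.
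4. *Linear bandits.* Here $X$ is finite, and $\mu(\cdot,Q)$ lies in a $d$-dimensional space $F\subseteq\mathbb R^X$ that contains the constants. The case $d=|X|$ is the unstructured bandit.

## 4. Regret Lower Bound

Suppose the rewards look like a reference distribution $P$ and the arms are pulled in proportions $p$. The data cannot exclude a distribution $Q$ at level $\delta$ if its information distance from $P$ is below $\ell$ per round. The largest gain that can be hidden in this way is
$$C(\ell)=\sup_{P\in\mathcal P}\ \inf_{p}\ \sup\Big\{\mu^\star(Q)-\mu^\star(P):\ Q\in\mathcal P,\ \int I(P(x),Q(x))\,p(dx)\le\ell\Big\},$$
where $p$ ranges over distributions on $X$.

**Proposition 1 (Regret Lower Bound).** For every structure and $L>2$,
$$V(T,\delta)\ge T\,C\big((L-2)/T\big)-\sqrt{T\log(L)/2}.$$
If $0<\rho<1/4$ and $L>1/\rho$, then also $V_{\rm id}(T,\delta)\ge C((1-3\rho)\ell)-\sqrt\ell/\rho$.

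For the examples, let $v_n$ be the volume of the unit ball in $\mathbb R^n$ and put
$$A=\max_{0<u\le1}\big(u^2-u^3+u^3\log u\big),\qquad b_n=\int_{\mathbb R^n}(1-|z|)_+^2\,dz=\frac{2v_n}{(n+1)(n+2)},\qquad\alpha=\frac n{2\nu+n}.$$
The maximum is attained at $u=0.4664\ldots$, and $6A=0.2321\ldots$. Define $c(\ell)$ as follows.

| Structure | $c(\ell)$ |
|---|---|
| Posted pricing | $(6A\,\ell)^{1/3}$ |
| Lipschitz | $\big(B^n\ell/(2b_n)\big)^{1/(n+2)}$ |
| Sobolev | $\Big(\dfrac{v_n\,\pi\alpha}{(2\pi)^n\sin\pi\alpha}\Big)^{1/2}\Big(\dfrac{B^2}{\alpha}\Big)^{\alpha/2}\Big(\dfrac{\ell}{2(1-\alpha)}\Big)^{(1-\alpha)/2}$ |
| Linear | $\sqrt{d\ell/2}$ |

**Proposition 2.** In each example, $C(\ell)\ge(1-o(1))\,c(\ell)$ as $\ell\to0$.

Both propositions are proved in Appendix A. The lower bound charges nothing for exploration and lets the decision-maker know $P$ in advance. Our main result is that it is nevertheless exact.

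**Theorem 1 (Main Result).** Fix one of the four structures in Section 3.1. Let $T\to\infty$ and $\delta\to0$ in any way such that $\ell\to0$. Then
$$V(T,\delta)\ \sim\ V_{\rm adv}(T,\delta)\ \sim\ T\,C(\ell)\ \sim\ T\,c(\ell).$$
For posted pricing, Lipschitz bandits and Sobolev bandits, also $V_{\rm id}(T,\delta)\sim c(\ell)$.

**Remark 1.** In the three nonparametric examples, $\sqrt{TL}=o(Tc(\ell))$. By the Azuma–Hoeffding inequality, the same constants therefore hold when $R_t$ is replaced by its conditional mean in the definition of regret.

**Remark 2.** The Lipschitz lower bound uses only Bernoulli rewards. Theorem 1 therefore also covers the divergence bandits of Van Parys and Golrezaei in which the total variation or 1-Wasserstein distance between $Q(x)$ and $Q(y)$ is at most $B|x-y|$.

## 5. High-Level Ideas of the Policy

In this section and the next, $X$ is finite and $K=|X|$.

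### 5.1. Trading Regret for Information

Suppose that each arm $j$ has a scenario $Q^j\in\mathcal P$ in which we may regret not pulling it, and that this scenario has weight $q_j$. Whatever distribution $P$ the rewards appear to follow, we want a way of playing that either earns nearly as much as the scenarios promise or gathers evidence against them.

**Definition 1 (Admissible Modulus).** Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\beta\,\omega(i)\le\omega(\beta^2i)$ for all $\beta\in[0,1]$ and $i\ge0$. We call $\omega$ *admissible* if the following holds. For every positive probability vector $q$, every $P\in\mathcal P_\Omega$, and all $Q^j\in\mathcal P$ such that every $I(P(x),Q^j(x))$ is finite, some probability vector $p$ satisfies
$$\sum_jq_j\,\mu(j,Q^j)-\sum_xp_x\,\mu(x,P)\ \le\ \omega\Big(\sum_{j,x}q_jp_x\,I(P(x),Q^j(x))\Big).\tag{1}$$

This is a variant of the information ratio. The reference $P$ is arbitrary, and it is the first argument of the divergence, as it is in $C(\ell)$.

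**Proposition 3 (Sharp Moduli).** Fix one of the four structures and $\rho>0$. For all sufficiently small $\ell$, there is a function $\omega$ with $\omega(\ell)\le(1+\rho)c(\ell)$ that is admissible on every finite set of arms.

The proof is in Appendix C. For pricing and Lipschitz bandits, it bounds the information in (1) from below by a sum of squares built from overlaps of intervals or balls.

### 5.2. Keeping Reserves

The policy keeps a *reserve* $s_j>0$ for each arm. It measures how far the policy may still fall behind a high-confidence estimate of what arm $j$ would have earned. The reserves must stay in the closed convex set
$$S=\Big\{s\in(0,\infty)^K:\ \sum_j1/s_j\le\sigma\Big\}.$$

An arm with a large reserve can absorb large updates, so it can use the structure at almost full efficiency. An arm with a small reserve must scale its updates down, and the lost information is replaced by pulling that arm directly. The total cost of doing so is proportional to $\sum_j1/s_j$, which the set $S$ controls. This is why no factor $\log K$ appears.

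## 6. The Reserve Policy

Let $\omega$ be admissible and $L\ge16$. Write $\omega'(\ell)$ for the right derivative, and put $\omega^*(\gamma)=\sup_{i\ge0}(\omega(i)-\gamma i)$. The parameters are
$$\epsilon=L^{-1/2},\qquad\Lambda=2\log(e/\epsilon),\qquad\sigma=\sqrt{\frac{K\epsilon}{2T\Lambda}},$$
$$\gamma_0=\omega'(\ell)+\sqrt{\epsilon K/\ell}+1,\qquad\gamma=\frac{\gamma_0}{1-\epsilon},\qquad v=\omega^*(\gamma_0)+\frac{\epsilon K}{\gamma_0}+\frac{2\Lambda\sigma}\epsilon.$$

**Algorithm 1 (Reserve Policy).**

- **Initialization.** Set $s_j=K/\sigma$ for every arm $j$.
- For $t=1,\dots,T$:
  - **Planning.** Find a probability vector $p$ and a continuous map $s':\mathfrak R\times X\to S$ such that
$$\sum_xp_x\int e^{(s'_j(r,x)-r)/\gamma}\,Q(dr,x)\ \le\ e^{(s_j+v-\mu(j,Q))/\gamma}\qquad\forall j\in X,\ Q\in\mathcal P.\tag{2}$$
  - **Playing.** Draw $x_t\sim p$ and observe $R_t$.
  - **Updating.** Replace $s$ by $s'(R_t,x_t)$.

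**Lemma 1 (Feasibility).** Problem (2) has a solution for every $s\in S$, and the solution can be chosen measurably in $s$.

**Theorem 2 (Regret Bound of the Reserve Policy).** Let $\mathcal P$ be any structure on $K$ arms, let $\omega$ be admissible, and let $L\ge16$. For every $T$ and all $Q_1,\dots,Q_T\in\mathcal P$, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$\max_j\sum_t\mu(j,Q_t)-\sum_tR_t\ \le\ \Big(1+\frac2{\sqrt L}\Big)\big(T\omega(\ell)+L\big)+6\sqrt{KT}\,L^{1/4}\sqrt{\log L}.$$

Both statements are proved in Appendix B. As $\delta\to0$, the last term is $o(\sqrt{KTL})$, uniformly over all structures. Appendix D combines this with a discretization of the arms to prove Theorem 1.

**Remark 3 (Dual Formulation).** When $\mathfrak R$ is finite, (2) is a finite convex program in $p$ and $\psi_j(r,x)=p_xe^{s'_j(r,x)/\gamma}$. As in DUSA, the structure enters only through the dual cone $\mathcal K^\star=\operatorname{cone}(\mathcal P)^\star$. Indeed, by separation in the plane, the constraint for arm $j$ holds if and only if some line $m\mapsto\beta_j-\alpha_jm$ lies below $m\mapsto e^{(s_j+v-m)/\gamma}$ and satisfies
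$$\big(\beta_j/K-\alpha_j\,r\,\mathbb 1\{x=j\}-e^{-r/\gamma}\psi_j(r,x)\big)_{r,x}\in\mathcal K^\star.$$

## 7. Concluding Remarks

For four classical structures, the best high-probability regret is exactly the gain that cannot be detected, and a single policy attains it.

Several questions remain open. Theorem 2 holds for every convex structure, but we do not claim that it always matches Proposition 1. Our Lipschitz argument stops at dimension three, because $(1-|z|)_+^2$ is not positive definite in higher dimensions. Our Sobolev result stops below $\nu=2$, because smoother classes need too fine a grid. Finally, the results concern $\delta\to0$ and do not give the constant of the minimax expected regret.

## Appendix A. Proofs of the Lower Bounds

### A.1. Proof of Proposition 1

Fix a policy. Let $\mathbb P$ and $\mathbb Q$ be the laws of its history under $P$ and $Q$, and let $p$ be its expected empirical distribution of pulls under $P$. The chain rule and data processing give, for every event $E$,
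$$T\int I(P(x),Q(x))\,p(dx)\ \ge\ \mathbb P(E)\log\frac1{\mathbb Q(E)}-\log2.\tag{3}$$

**Regret.** Let $h<C((L-2)/T)$. By definition of $C$, there are $P,Q\in\mathcal P$ with $\mu^\star(Q)>\mu^\star(P)+h$ for which the left side of (3) is at most $L-2$. Let
$$E=\Big\{\sum_tR_t\le T\mu^\star(P)+\sqrt{T\log(L)/2}\Big\}.$$
The Azuma–Hoeffding inequality gives $\mathbb P(E)\ge1-1/L$. If $\mathbb Q(E)\le\delta$, the right side of (3) is at least $L-1-\log2$, a contradiction. Hence $\mathbb Q(E)>\delta$. On $E$, the regret under $Q$ exceeds $Th-\sqrt{T\log(L)/2}$.

**Identification.** Let $h<C((1-3\rho)\ell)$ and choose a corresponding $P$. Let $\hat p$ be the law of $\hat x$ under $P$. Apply the definition of $C$ to the design $(1-\rho)p+\rho\hat p$. This gives a $Q$ with $\mu^\star(Q)>\mu^\star(P)+h$, such that the left side of (3) is at most $(1-2\rho)L$ and $\int I(P(x),Q(x))\,\hat p(dx)\le\ell/\rho$.

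By the inequalities of Pinsker and Markov, the event $E=\{\mu(\hat x,Q)\le\mu^\star(P)+\sqrt\ell/\rho\}$ has $\mathbb P(E)\ge1-\rho$. As $\rho L>\log2$, inequality (3) again forces $\mathbb Q(E)>\delta$. ∎

### A.2. Proof of Proposition 2

We use
$$I\big(\mathrm{Ber}(\tfrac12),\mathrm{Ber}(\tfrac12+t)\big)\le\frac{2t^2}{1-4t^2}.\tag{4}$$
In the first three cases we draw $Q$ at random, so that its gain is $h$ and the expected divergence at every arm is at most $\ell$. For each design $p$, some realization of $Q$ is then feasible, so $C(\ell)\ge h$.

**Posted pricing.** Let $u$ attain $A$, and let $P$ have purchase probability $D(x)=\min(1,u/x)$. Then $\mu^\star(P)=u$. Fix a small $\rho>0$, and draw $y\in[u,1-\rho]$ with density $u^3(1-y)/(A_\rho y^2)$. The normalizing constant $A_\rho$ tends to $A$ as $\rho\to0$.

Put $z=(1+h/u)y$. Let $Q$ have purchase probability $\max(D(x),z)$ for $x\le u/y$, and $D(x)$ otherwise. For small $h$ this is a valid demand curve, and the price $u/y$ earns $u+h$.

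Fix a price $x$ and write $t=D(x)$. Its reward distribution changes only if $y\le t<z$. On this range of $y$, the difference $z-t$ is linear in $y$ with slope at least one, and it lies in $(0,th/u]$. The divergence is $(1+o(1))(z-t)^2/(2t(1-t))$. Hence, uniformly in $x$ as $h\to0$, the expected divergence is at most
$$(1+o(1))\,\frac{u^3(1-t)}{A_\rho t^2}\cdot\frac{(th/u)^3}{6t(1-t)}=(1+o(1))\frac{h^3}{6A_\rho}.$$
Now let $\rho\to0$.

**Lipschitz.** Let $P\equiv\mathrm{Ber}(\frac12)$ and $Q(x)=\mathrm{Ber}(\frac12+(h-B|x-y|)_+)$, with $y$ uniform on $X$. By (4), the expected divergence is at most $(1+o(1))\,2b_nh^{n+2}/B^n$.

**Sobolev.** Put $g_k=(1+\tau B^{-2}|2\pi k|^{2\nu+n})^{-1}$ and $d(\tau)=\sum_{k\in\mathbb Z^n}g_k$. Comparing sums with integrals gives, as $\tau\to0$,
$$d(\tau)\sim\frac{v_n\,\pi\alpha}{(2\pi)^n\sin\pi\alpha}\Big(\frac{B^2}\tau\Big)^{\alpha},\qquad\sum_kg_k(1-g_k)\sim\alpha\,d(\tau).$$
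Take $\tau=\alpha\ell/(2(1-\alpha))$. Then
$$\sqrt{d(\tau)(\ell/2+\tau)}\sim c(\ell).\tag{5}$$
Let $f$ have Fourier coefficients $tg_k$, where $t^2=(\ell/2+\tau)/d(\tau)$. Then $\|f\|_\infty=f(0)\sim c(\ell)$, and
$$\int f^2=t^2\sum_kg_k^2\sim\frac\ell2,\qquad\sum_k|2\pi k|^{2\nu+n}\hat f_k^2=\frac{B^2t^2}\tau\sum_kg_k(1-g_k)\sim B^2.$$
Take $P\equiv\mathrm{Ber}(\frac12)$ and $Q(x)=\mathrm{Ber}(\frac12+(1-\rho)f(x-y))$, with $y$ uniform. Apply (4) and let $\rho\to0$.

**Linear.** Given $p$, there is an $f\in F$ with $\max f=\|f\|_\infty=1$ and $\sum_xp_xf(x)^2\le1/d$. This is clear if a nonzero element of $F$ vanishes on the support of $p$. Otherwise, the reproducing kernel $k$ of $F$ in $L^2(p)$ satisfies $\sum_jp_jk(j,j)=d$. Choose $j$ with $k(j,j)\ge d$ and rescale $k(j,\cdot)$. Now take $P\equiv\mathrm{Ber}(\frac12)$ and $Q(x)=\mathrm{Ber}(\frac12+hf(x))$, and apply (4). ∎

## Appendix B. Proof of Theorem 2: Regret Bound of the Reserve Policy

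### B.1. Proof of the Theorem from Lemma 1

Let $j$ maximize $\sum_t\mu(j,Q_t)$, and let $s_j(t)$ be its reserve after round $t$. By (2), the process
$$\exp\Big(\frac1\gamma\Big[\sum_{t'\le t}\big(\mu(j,Q_{t'})-R_{t'}-v\big)+s_j(t)-\frac K\sigma\Big]\Big)$$
is a supermartingale starting at one. Since $s_j(T)>0$, Markov's inequality bounds the regret by $Tv+K/\sigma+\gamma L$ with probability at least $1-\delta$.

Concavity gives $0\le\omega^*(\gamma_0)\le\omega(\ell)-\ell\omega'(\ell)$. Hence
$$T\omega^*(\gamma_0)+\gamma L\le\frac{T\omega(\ell)+L+\sqrt{\epsilon KTL}}{1-\epsilon}.$$
The remaining terms satisfy
$$\frac{T\epsilon K}{\gamma_0}\le\sqrt{\epsilon KTL},\qquad\frac{2T\Lambda\sigma}\epsilon+\frac K\sigma=4\sqrt{\frac{KT\log(e/\epsilon)}\epsilon}.$$
Add these bounds, and use $\epsilon=L^{-1/2}\le1/4$ and $\log(e/\epsilon)\le\log L$. ∎

### B.2. A Scalar Inequality

**Lemma 2.** If $0<\theta<1$ and $y\le\log(1/\epsilon)$, then
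$$\log\big(\theta+(1-\theta)e^y\big)\ge\frac{(1-\theta)y}{1-\theta y/\Lambda}.$$

*Proof.* Both sides vanish at $y=0$. Their derivatives are
$$\frac{1-\theta}{1+\theta(e^{-y}-1)}\qquad\text{and}\qquad\frac{1-\theta}{(1-\theta y/\Lambda)^2}.$$
For $y\le0$, the bound $\Lambda\ge2$ gives $(1-\theta y/\Lambda)^2\le1+\theta|y|+\theta y^2/4\le1+\theta(e^{-y}-1)$. For $0\le y\le\log(1/\epsilon)$, the bound $\Lambda\ge2(1+y)$ gives $(1-\theta y/\Lambda)^2\ge1-\theta y/(1+y)\ge1+\theta(e^{-y}-1)$. Integrating from $0$ proves the claim in both cases. ∎

### B.3. Proof of Lemma 1

Put $\zeta=\Lambda\sigma$ and
$$v_0=\omega^*(\gamma_0)+\frac{\epsilon K}{\gamma_0}+\frac{7\zeta}{4\epsilon}<v.$$

**Claim.** Let $w$ be a positive probability vector, let $Q^j\in\mathcal P$ for $j\in X$, and write $m_j=\mu(j,Q^j)$. Then there are an arm $x$ and a bounded measurable map $s':\mathfrak R\to S$ with
$$\sum_jw_j\int e^{(s'_j(r)-s_j+m_j-v_0-r)/\gamma}\,Q^j(dr,x)\le1.\tag{6}$$

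**Step 1: Projection.** Let $\bar s$ minimize $\sum_jw_je^{(\bar s_j-s_j+m_j)/\gamma}$ over $S$. Call the minimum $H$, and let $q_j$ be the $j$-th term divided by $H$. The optimality conditions give
$$\sum_j1/\bar s_j=\sigma,\qquad q_j\propto\bar s_j^{-2},\qquad\sum_jq_j(s_j-\bar s_j)\ge0.$$
Put $m=\sum_jq_jm_j$. By Jensen's inequality,
$$1=\sum_jw_j=H\sum_jq_je^{(s_j-\bar s_j-m_j)/\gamma}\ge He^{-m/\gamma}.$$
With $b=m-v_0$, it therefore suffices to find $x$ and $s'$ such that
$$\sum_jq_j\int e^{(s'_j(r)-\bar s_j)/\gamma}\,e^{(b-r)/\gamma}\,Q^j(dr,x)\le1.\tag{7}$$
If $b\le0$, take $s'=\bar s$. So assume $0<b\le1$. Then $v_0<1$, and hence $\zeta\le1/4$.

**Step 2: Scaled updates.** Define
$$\kappa_j=\frac{\Lambda\gamma}{\bar s_j},\qquad\theta_j=\frac{\kappa_j}{1+\kappa_j},\qquad\beta=\sum_jq_j(1-\theta_j),\qquad\tilde q_j=\frac{q_j(1-\theta_j)}\beta.$$
Then $\sum_j\kappa_j=\gamma\zeta$ and $q_j\theta_j=\beta\tilde q_j\kappa_j$. The average $\bar\kappa=\sum_j\tilde q_j\kappa_j$ satisfies $\bar\kappa\le\gamma\zeta$ and $\beta\bar\kappa=1-\beta$.

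Let $\bar Q=\sum_j\tilde q_jQ^j$ and $\tilde Q^j=(1-\epsilon)Q^j+\epsilon\bar Q$. By convexity, $\tilde Q^j\in\mathcal P$. For a given arm $x$, choose densities $u_j=dQ^j(x)/d\bar Q(x)$ with $\sum_j\tilde q_ju_j=1$, and put
$$\tilde u_j=\epsilon+(1-\epsilon)u_j,\qquad M=\prod_j\tilde u_j^{\tilde q_j},\qquad y_j=\log\frac M{\tilde u_j}.$$
The inequality of arithmetic and geometric means gives $M\le1$. Hence $y_j\le\log(1/\epsilon)$. Also $\sum_j\tilde q_jy_j=0$. Our candidate is
$$s'_j=\bar s_j+\gamma\log\big(\theta_j+(1-\theta_j)e^{y_j}\big).$$
Since $\gamma(1-\theta_j)=\bar s_j\theta_j/\Lambda$, Lemma 2 gives $s'_j\ge\bar s_j/(1-\theta_jy_j/\Lambda)>0$. Therefore
$$\sum_j\frac1{s'_j}\le\sigma-\gamma\sum_j\frac{(1-\theta_j)y_j}{\bar s_j^2}=\sigma,$$
because $(1-\theta_j)\bar s_j^{-2}\propto\tilde q_j$. Thus $s'$ is bounded and takes values in $S$.

**Step 3: The reference distribution.** Define
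$$Z_x=\int Me^{(b-r)/\gamma}\,\bar Q(dr,x),\qquad P(dr,x)=Z_x^{-1}Me^{(b-r)/\gamma}\,\bar Q(dr,x),$$
and write
$$a_x=\mu(x,P),\qquad e_{jx}=\mu(x,Q^j)-a_x,\qquad J_x=\sum_j\tilde q_j\,I(P(x),\tilde Q^j(x)).$$
We have $\sum_j\tilde q_j\log\big(dP(x)/d\tilde Q^j(x)\big)=(b-r)/\gamma-\log Z_x$. Integrating against $P(x)$ gives
$$\log Z_x=(b-a_x)/\gamma-J_x.\tag{8}$$
With $\bar e_x=\sum_j\tilde q_je_{jx}$, Pinsker's inequality and $\epsilon\le1/4$ give
$$J_x\ge2\sum_j\tilde q_j\big((1-\epsilon)e_{jx}+\epsilon\bar e_x\big)^2\ge\sum_j\tilde q_je_{jx}^2.\tag{9}$$

The function $u\mapsto u/(\epsilon+(1-\epsilon)u)$ is concave, so $\sum_j\tilde q_ju_j/\tilde u_j\le1$. Also $e^z\le1+z+z^2$ for $|z|\le1$, and $\gamma\ge1$. For our candidate, the left side of (7) is therefore at most
$$\sum_jq_j\theta_j\int e^{(b-r)/\gamma}Q^j(dr,x)+\beta Z_x\ \le\ 1-\beta+\beta t_x+\beta Z_x,$$
where
$$t_x=\sum_j\tilde q_j\kappa_j\Big(\frac{b-\mu(x,Q^j)}\gamma+\frac1{\gamma^2}\Big).$$
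So (7) holds if $Z_x\le1-t_x$ for some arm $x$. Suppose instead that $Z_x>1-t_x$ for every arm. We derive a contradiction.

**Step 4: Every arm has low reward or low information.** We have $|t_x|\le2\bar\kappa/\gamma\le2\zeta\le1/2$, so $\log Z_x\ge-t_x-t_x^2$. Multiply by $\beta\gamma$ and use (8) and $\beta+\beta\bar\kappa=1$. Since $\be ta\bar\kappa/\gamma\le\zeta$ and $\beta\gamma t_x^2\le4\zeta$, this gives
$$b\ge a_x+\beta\gamma J_x+\beta\sum_j\tilde q_j\kappa_je_{jx}-5\zeta.$$
Next, $\kappa_j|e_{jx}|\le\epsilon\gamma e_{jx}^2+\kappa_j^2/(4\epsilon\gamma)$ and $\beta\sum_j\tilde q_j\kappa_j^2\le\gamma\zeta$. Together with (9), we obtain
$$a_x+\beta\gamma_0J_x\le b':=b+5\zeta+\frac\zeta{4\epsilon}\qquad\forall x\in X.\tag{10}$$

**Step 5: The contradiction.** Decompose $m-b'=G_1+G_2$, where
$$G_1=\beta\sum_j\tilde q_j(m_j-b'),\qquad G_2=\beta\sum_j\tilde q_j\kappa_j(m_j-b').$$
By (10) and (9),
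$$m_j-b'\le e_{jj}-\beta\gamma_0J_j\le e_{jj}-\beta\gamma_0\tilde q_je_{jj}^2\le\frac1{4\beta\gamma_0\tilde q_j}.\tag{11}$$
Hence $G_2\le\sum_j\kappa_j/(4\gamma_0)\le\zeta/3$.

We now show that $G_1\le\omega^*(\gamma_0)+\epsilon K/\gamma_0$. We may assume $G_1>0$. Put $\bar J=\sum_j\tilde q_jJ_j$. By (9), both $\tilde q_je_{jj}^2$ and $\tilde q_j(e_{jj}-\bar e_j)^2$ are at most $J_j$. The Cauchy–Schwarz inequality gives
$$\sum_j\tilde q_je_{jj}\le\sqrt{K\bar J},\qquad\sum_j\tilde q_j(e_{jj}-\bar e_j)\le\sqrt{K\bar J}.$$
The first inequality in (11) and $G_1>0$ then imply $\beta\gamma_0\bar J\le\sqrt{K\bar J}$. Thus $\sqrt{K\bar J}\le K/(\beta\gamma_0)$, and
$$\beta\sum_j\tilde q_j\big(m_j-\mu(j,\tilde Q^j)\big)=\beta\epsilon\sum_j\tilde q_j(e_{jj}-\bar e_j)\le\frac{\epsilon K}{\gamma_0}.$$
Apply (1) to $\tilde q$, $P$ and the $\tilde Q^j$, and write $i=\sum_xp_xJ_x$. By (10),
$$\beta\Big(\sum_j\tilde q_j\mu(j,\tilde Q^j)-b'\Big)\le\beta\omega(i)-\gamma_0\beta^2i\le\omega(\beta^2i)-\gamma_0\beta^2i\le\omega^*(\gamma_0).$$
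The last two displays prove the bound on $G_1$. Altogether,
$$v_0=m-b\le\omega^*(\gamma_0)+\frac{\epsilon K}{\gamma_0}+\Big(\frac{16}3+\frac1{4\epsilon}\Big)\zeta\le\omega^*(\gamma_0)+\frac{\epsilon K}{\gamma_0}+\frac{19\zeta}{12\epsilon}<v_0.$$
This contradiction proves the Claim.

**Step 6: Minimax.** We use the following theorem (Fan 1953). Let $\Psi$ be convex and $\mathcal N$ compact and convex. If $\Phi$ is convex on $\Psi$, and concave and upper semicontinuous on $\mathcal N$, then $\inf_\Psi\max_{\mathcal N}\Phi=\max_{\mathcal N}\inf_\Psi\Phi$.

Let $\Psi$ consist of the arrays $\psi_j(r,x)=p_xe^{s'_j(r,x)/\gamma}$, with $p$ a probability vector and $s'$ continuous with values in $S$. This set is convex, because $z\mapsto1/\log z$ is convex on $(1,\infty)$. Let $\mathcal N$ consist of the tuples $(\lambda_j,\lambda_jQ^j)_j$, with $\lambda$ a probability vector and $Q^j\in\mathcal P$. This set is convex and weakly compact. Define
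$$\Phi=\sum_j\lambda_j\Big[\sum_x\int\psi_j(r,x)e^{-r/\gamma}\,Q^j(dr,x)-e^{(s_j+v-\mu(j,Q^j))/\gamma}\Big].$$
The function $\Phi$ is affine on $\Psi$. It is continuous and concave on $\mathcal N$, since the subtracted terms are perspectives of bounded continuous convex functions.

Fix a point of $\mathcal N$, and let $w_j\propto\lambda_je^{(s_j-\mu(j,Q^j))/\gamma}$ sum to one. Apply the Claim to $(1-t)w+t/K$ for a small $t>0$. As $v_0<v$, inequality (6) then holds strictly for $w$, with $v$ in place of $v_0$.

It remains strict for some continuous $s'$. To see this, approximate $s'$ by continuous functions in $L^1(\sum_jQ^j(x))$, and project them onto a compact convex subset of $S$ that contains the range of $s'$. Taking $p$ to be the point mass at $x$ gives $\inf_\Psi\Phi<0$.

The minimax theorem now yields one $\psi$ with $\max_{\mathcal N}\Phi<0$. This is (2), with a uniform margin. The same solution works in a neighborhood of $s$. Countably many such neighborhoods cover $S$, which gives a measurable choice. ∎

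## Appendix C. Proof of Proposition 3: Sharp Moduli

Fix a finite set of arms and $q,P,Q^j$ as in Definition 1. Write
$$a_x=\mu(x,P),\qquad e_{jx}=\mu(x,Q^j)-a_x,\qquad\bar h=\sum_jq_je_{jj},\qquad\bar I=\sum_{j,x}q_jq_x\,I(P(x),Q^j(x)).$$
For the choice $p=q$, inequality (1) reads $\bar h\le\omega(\bar I)$. Pinsker's inequality gives $\bar I\ge2\sum_{j,x}q_jq_xe_{jx}^2$.

Each $\omega$ below is either a positive combination of powers $i^a$ with $0<a\le1/2$, or the square root of an affine function with positive coefficients. Such functions have the shape required in Definition 1.

### C.1. Posted Pricing

The divergences are finite, so $P(x)$ is supported on $\{0,x\}$. Let $y_x$ be its purchase probability. Let $z_j$ be the purchase probability of $Q^j$ at price $j$. Let $U_j$ be the interval $(y_j,z_j)$, empty if $z_j\le y_j$, and let $d_j$ be its length. Then $e_{jj}\le j\,d_j$.

**Information as a sum of squares.** For $y\le z$,
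$$I(\mathrm{Ber}(y),\mathrm{Ber}(z))=\iint_{y<s<t<z}\frac{ds\,dt}{t(1-t)}.$$
If $x\le j$, the purchase probability of $Q^j$ at $x$ is at least $z_j$. So $I(P(x),Q^j(x))$ is at least the same integral taken over the pairs $s<t$ in $U_x\cap U_j$. This lower bound is symmetric in $x$ and $j$. Summing over $x\le j$ gives
$$\bar I\ge\frac12\iint_{0<s<t<1}\Big(\sum_jq_j\mathbb 1\{s,t\in U_j\}\Big)^2\frac{ds\,dt}{t(1-t)}.$$
By the Cauchy–Schwarz inequality, every function $W\ge0$ satisfies
$$\sum_jq_j\iint_{s<t,\ s,t\in U_j}W\ \le\ \Big(2\bar I\iint_{0<s<t<1}W^2\,t(1-t)\Big)^{1/2}.\tag{12}$$
The choice $W=1$ gives
$$\sum_jq_jd_j^2\le\sqrt{\bar I}.\tag{13}$$
If $\bar I=0$, then $\bar h\le0$ and we are done. Assume $\bar I>0$.

**The test function.** Fix $0<\rho<1$. Put $u=\max_xa_x$ and $u'=\max(u,\rho)$, and define
$$g(s)=\min\big\{1,\ u'/s,\ (s-u'+2\rho)_+/\rho\big\}.$$
This function is $(1/\rho)$-Lipschitz. Since $\int_{u'}^1(u'/s)^3s(1-s)\,ds\le A$, we have $\int_0^1g(s)^3s(1-s)\,ds\le A+\rho$. Let
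$$h=\big(6(A+\rho)\bar I\big)^{1/3},\qquad W(s,t)=\frac{2g(s)^2}h\Big(1-\frac{g(s)(t-s)}h\Big)_+.$$
Using $t(1-t)\le s(1-s)+(t-s)$ and integrating over $t$ gives
$$\iint W^2\,t(1-t)\le\frac{4(A+\rho)}{3h}+\frac13.$$
So the right side of (12) is at most $2h/3+\sqrt{\bar I}$.

For the left side, $\int_s^{s+w}W(s,t)\,dt=\varphi(g(s),w)$, where $\varphi(g,w)=g\,[1-(1-gw/h)_+^2]$. The function $\varphi$ is $2$-Lipschitz in $g$, and $\int_0^d\varphi(g,w)\,dw\ge gd-h/3$. Replacing $g(s)$ by $g(y_j)$ on $U_j$ therefore gives
$$\iint_{s<t,\ s,t\in U_j}W\ \ge\ g(y_j)d_j-\frac h3-\frac{d_j^2}\rho.$$
With (12) and (13), we conclude that
$$\sum_jq_j\,g(y_j)\,d_j\le h+(1+1/\rho)\sqrt{\bar I}.\tag{14}$$

**Prices with low revenue.** Let $N=\{j:y_j<u'-\rho\}$. For $j\notin N$ we have $j\le g(y_j)$, because $jy_j=a_j\le u'$. For $j\in N$ we must have $u'=u$, and so $a_j<u-\rho$. Hence $q(N)\le G/\rho$, where $G=u-\sum_jq_ja_j$. By (13),
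$$\sum_{j\in N}q_jd_j\le\big(G\sqrt{\bar I}/\rho\big)^{1/2}\le\rho G+\frac{\sqrt{\bar I}}{4\rho^2}.$$
Together with (14), this gives $\bar h-\rho G\le h+C_\rho\sqrt{\bar I}$, where $C_\rho$ depends only on $\rho$.

Let $p$ follow $q$ with probability $1-\rho$, and otherwise choose a price with $a_x=u$. The left side of (1) is then $\bar h-\rho G$, and the information in (1) is at least $(1-\rho)\bar I$. Thus
$$\omega(i)=\Big(\frac{6(A+\rho)\,i}{1-\rho}\Big)^{1/3}+C_\rho\sqrt{\frac i{1-\rho}}$$
is admissible. Since $\sqrt\ell=o(\ell^{1/3})$ and $\rho$ is arbitrary, the claim follows.

### C.2. Lipschitz Bandits

**Lemma 3.** Let $n\le3$. For finitely many points $j\in[0,1]^n$, weights $q_j\ge0$, and numbers $0<w_j\le H$,
$$\sum_{j,x}q_jq_x\Big(\frac{w_j+w_x}2-|j-x|\Big)_+^2\ \ge\ \frac{b_n}{(1+H)^n}\Big(\sum_jq_jw_j^{1+n/2}\Big)^2.$$

*Proof.* Let $O(a,b,r)$ be the volume of the intersection of two balls in $\mathbb R^n$ with diameters $a$ and $b$ and centers at distance $r$. Put $m=(a+b)/2$. We first show
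$$(ab)^{1-n/2}\,O(a,b,r)\le m^{2-n}\,O(m,m,r).\tag{15}$$
Swapping the two diameters gives an intersection of the same volume. The Minkowski average of the two intersections lies inside the intersection with diameters $m,m$. The Brunn–Minkowski inequality therefore gives $O(a,b,r)\le O(m,m,r)$, which proves (15) for $n\le2$.

For $n=3$ and $a\ne b$, put $D=|a-b|/2$. For $D\le r<m$, the formula for the volume of a lens is
$$O(a,b,r)=\frac{\pi(m-r)^2(r^2+2rm-3D^2)}{12r}.$$
Hence
$$\frac{O(a,b,r)}{O(m,m,r)}=1-\frac{3D^2}{r^2+2rm}\le1-\frac{D^2}{m^2}=\frac{ab}{m^2}\le\frac{\sqrt{ab}}m.$$
As $r$ decreases below $D$, the numerator stays constant and the denominator grows. For $r\ge m$, both vanish. This proves (15).

Next, there is a nonnegative measure $\lambda$ on $(0,1]$ with
$$(1-r)_+^2=\int O(\tau,\tau,r)\,\lambda(d\tau)\qquad\forall r\ge0.\tag{16}$$
Indeed, $-\partial_rO(\tau,\tau,r)$ is a positive constant times $(\tau^2-r^2)^{(n-1)/2}\mathbb 1\{r<\tau\}$. It suffices to write $(1-r)_+$ as a mixture of these functions. For $n=1$, use Lebesgue measure. For $n=3$, use
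$$(1-r)_+=\tfrac12(1-r^2)_++\tfrac12\int_0^1(\tau^2-r^2)_+\,\tau^{-2}\,d\tau.$$
For $n=2$, substitute into this identity
$$(\tau^2-r^2)_+=\frac4\pi\int_0^\tau(t^2-r^2)_+^{1/2}\,\frac{t\,dt}{\sqrt{\tau^2-t^2}}.$$

By scaling, (15) and (16) imply $(m-r)_+^2\ge(ab)^{1-n/2}\int O(\tau a,\tau b,r)\,\lambda(d\tau)$. The sum in the lemma is therefore at least
$$\int\lambda(d\tau)\int_{\mathbb R^n}\Big(\sum_jq_jw_j^{1-n/2}\,\mathbb 1\{|y-j|\le\tau w_j/2\}\Big)^2dy.$$
The inner integrand is supported in a cube of volume $(1+H)^n$. Let $o_\tau$ be the volume of a ball of diameter $\tau$. By the Cauchy–Schwarz inequality, the inner integral is at least $(1+H)^{-n}o_\tau^2\big(\sum_jq_jw_j^{1+n/2}\big)^2$. Finally, integrating (16) over $\mathbb R^n$ gives $\int o_\tau^2\,\lambda(d\tau)=b_n$. ∎

The Lipschitz property gives $e_{jx}+e_{xj}\ge e_{jj}+e_{xx}-2B|j-x|$, because the terms $a_j$ and $a_x$ cancel. Hence
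$$\bar I\ge\sum_{j,x}q_jq_x(e_{jx}^2+e_{xj}^2)\ge2B^2\sum_{j,x}q_jq_x\Big(\frac{e_{jj}+e_{xx}}{2B}-|j-x|\Big)_+^2.$$
Keep only the arms with $e_{jj}>0$, and put $w_j=e_{jj}/B\le1/B$. Lemma 3 applied to $\min(w_j,H)$, followed by Jensen's inequality, gives
$$B\sum_jq_j\min(w_j,H)\le(1+H)\Big(\frac{B^n\bar I}{2b_n}\Big)^{1/(n+2)}.$$
Lemma 3 applied to the $w_j$ themselves gives
$$B\sum_jq_j(w_j-H)_+\le BH^{-n/2}\sum_jq_jw_j^{1+n/2}\le C_H\sqrt{\bar I},$$
where $C_H$ depends only on $H$, $B$ and $n$. So $\omega(i)=(1+H)c(i)+C_H\sqrt i$ is admissible for every $H>0$, which proves the claim.

### C.3. Sobolev Bandits

For $k\ne0$, put $\lambda_k=B^2|2\pi k|^{-2\nu-n}$, and let $\phi(x)=(\sqrt{\lambda_k}\,e^{-2\pi\mathrm i\,k\cdot x})_{k\ne0}$. Up to an additive constant, $\mu(x,Q^j)=\phi(x)^*\vartheta_j$ with $\|\vartheta_j\|\le1$. For $\tau>0$, define
$$\chi_x=\phi(x)-\sum_yq_y\phi(y),\qquad\Sigma=\sum_xq_x\chi_x\chi_x^*,\qquad\mathsf k(j,x)=1+\chi_j^*(\Sigma+\tau)^{-1}\chi_x.$$
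Then $\sum_jq_j\mathsf k(j,x)=1$, and
$$\mu(j,Q^j)=\sum_xq_x\mathsf k(j,x)\,\mu(x,Q^j)+\tau\chi_j^*(\Sigma+\tau)^{-1}\vartheta_j.$$
Averaging over $j$ and subtracting $\sum_xq_xa_x$ gives
$$\bar h=\sum_{j,x}q_jq_x\mathsf k(j,x)e_{jx}+\tau\sum_jq_j\chi_j^*(\Sigma+\tau)^{-1}\vartheta_j.$$
Direct calculation gives
$$\sum_{j,x}q_jq_x|\mathsf k(j,x)|^2=1+\operatorname{tr}\Sigma^2(\Sigma+\tau)^{-2},\qquad\sum_jq_j\|(\Sigma+\tau)^{-1}\chi_j\|^2=\operatorname{tr}\Sigma(\Sigma+\tau)^{-2}.$$
By the Cauchy–Schwarz inequality,
$$\bar h^2\le\big(1+\operatorname{tr}\Sigma(\Sigma+\tau)^{-1}\big)\big(\bar I/2+\tau\big).$$
The function $z\mapsto z/(z+\tau)$ is concave and increasing, and $\Sigma_{kk}\le\lambda_k$. Jensen's inequality, applied to each diagonal entry, gives
$$1+\operatorname{tr}\Sigma(\Sigma+\tau)^{-1}\le1+\sum_{k\ne0}\frac{\lambda_k}{\lambda_k+\tau}=d(\tau).$$
So $\omega(i)=\sqrt{d(\tau)(i/2+\tau)}$ is admissible for every $\tau>0$. The claim follows from (5).

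### C.4. Linear Bandits

Let $\mathsf k$ be the reproducing kernel of $F$ in $L^2(q)$. It is symmetric, and $\sum_{j,x}q_jq_x\mathsf k(j,x)^2\le d$. Since $F$ contains the constants, $\sum_jq_j\mathsf k(j,x)=1$. Hence
$$\bar h=\sum_{j,x}q_jq_x\mathsf k(j,x)e_{jx}\le\sqrt{d\bar I/2},$$
and $\omega=c$ is admissible. ∎

## Appendix D. Proof of Theorem 1

In each example, $c(\ell)$ is a constant times $\ell^a$ with $0<a\le1/2$. In the nonparametric examples, $a<1/2$. The lower bounds on $V$ and $V_{\rm id}$ follow from Propositions 1 and 2.

**Discretization.** Fix $\rho>0$. For small $\ell$, there is a set of
$$K\le C_\rho\,c(\ell)^2/\ell$$
arms that contains a $\rho c(\ell)$-optimal arm for every $Q\in\mathcal P$. Here $C_\rho$ does not depend on $\ell$.

- For linear bandits, take all arms.
- For pricing, rounding a price down to a multiple of $1/K$ loses at most $1/K$. So $K=O(1/c(\ell))$ suffices.
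- For Lipschitz bandits, a regular grid with $K=O(c(\ell)^{-n})$ suffices.
- For Sobolev bandits, let $x$ maximize $f=\mu(\cdot,Q)$. Since $\nu<2$,
$$f(x)-f(x+z)\le2f(x)-f(x+z)-f(x-z)\le4\Big(\sum_{k\ne0}\lambda_k\sin^4(\pi k\cdot z)\Big)^{1/2}=O(|z|^\nu).$$
So a regular grid with $K=O(c(\ell)^{-n/\nu})$ suffices.

In each case, $K=O(c(\ell)^2/\ell)$.

**Regret.** Run Algorithm 1 on this set of arms, with the modulus from Proposition 3. The average of $Q_1,\dots,Q_T$ belongs to $\mathcal P$, so discretization costs at most $\rho Tc(\ell)$. The last term in Theorem 2 is at most
$$6\sqrt{C_\rho}\;Tc(\ell)\,L^{-1/4}\sqrt{\log L}=o(Tc(\ell)).$$
Also $L=T\ell=o(Tc(\ell))$. Thus $V_{\rm adv}\le(1+2\rho+o(1))\,Tc(\ell)$. Letting $\rho\to0$ proves $V\sim V_{\rm adv}\sim Tc(\ell)$.

To bound $C$ from above at a small argument $\ell'$, apply this result and Proposition 1 with $T=\lceil\ell'^{-2}\rceil$ and $L=T\ell'+2$. Together with Proposition 2, this gives $C(\ell')\sim c(\ell')$.

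**Identification.** Run the same policy for $\lfloor(1-\rho)T\rfloor$ rounds with failure probability $\delta/3$. Let $p$ be the empirical distribution of its pulls. By the Azuma–Hoeffding inequality and $\sqrt\ell=o(c(\ell))$, with probability at least $1-2\delta/3$,
$$\sum_xp_x\,\mu(x,Q)\ge\mu^\star(Q)-(1+O(\rho)+o(1))\,c(\ell).$$

We reduce $p$ to a single arm in at most $k=\lceil\log_2K\rceil=O(\log(1/\ell))$ stages. In each stage, split the current support into two halves. Estimate the mean reward of $p$ conditioned on each half, using $N=\lfloor\rho T/(2k)\rfloor$ independent draws from that conditional distribution. Keep the half with the larger estimate.

By Hoeffding's inequality, with probability at least $1-\delta/3$ all estimates are accurate to within $\sqrt{\log(12k/\delta)/(2N)}$. The better half always has a mean at least as large as the current mean. The total loss is therefore at most $2k$ times this accuracy, which is $O(k^2\sqrt\ell)=o(c(\ell))$ for fixed $\rho$. Letting $\rho\to0$ gives $V_{\rm id}\sim c(\ell)$. ∎
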